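# The price of redundancy between implicit and explicit communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an external channel joins the two controllers in Witsenhausen's counterexample, good strategies put complementary information on the channel and on the plant. Neither is then of much use without the other. What should the first controller do if either may fail?

We answer this question for the Gaussian problem in the limit of infinite vector length. The sensor's noise variance and the length of the delivered prefix of the message come from an arbitrary finite list, and only the second controller learns which pair has occurred. We find the exact tradeoff between the input power and all the resulting errors, as an explicit minimization over one real variable. The lower bound holds at every vector length.

Two consequences follow. First, if failures are rare enough, optimal strategies carry no redundancy at all. Second, for a reliable sensor and in the limit of large initial variance, matching at every external rate what an informed controller attains with power $P$ requires power $(\frac12\ln\frac2P+\frac34+o(1))P$ as $P\to0$.

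## I. Introduction

A controller can inform another controller in two ways. It can send a message, or it can move the plant to a state that is easy to recognize, as in Witsenhausen's counterexample [1]. Grover and Sahai [2] studied how to combine the two. An earlier strategy of Martins [3] sends much the same information over both. Grover and Sahai remove this duplication by binning, and gain an arbitrarily large factor. At infinite vector length, their strategies are within a factor of 64 of optimal.

Duplication has a use, however. A bin index says almost nothing once the sensor has failed, and a finely quantized state cannot be decoded once the index is lost. How much redundancy should be put back, and what does it cost? We know of no earlier treatment of this question.

If the first controller cannot act on the plant, the question belongs to source coding. Heegard and Berger [4] considered side information that may be absent, and Steinberg and Merhav [5] considered messages that arrive in stages. Tian and Diggavi [6] solved the Gaussian problem with any number of stages and any ordering of the side information. We use their idea of binning each layer of a description in a nested way. The new difficulty is that the controller chooses the source to be described, and one choice must serve every pattern of failures.

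Without the external channel, the problem is the vector counterexample. A combination of linear scaling and dirty-paper coding was proposed for it in [7], and shown numerically to be within a factor of 1.3 of optimal in [8]. Choudhuri and Mitra [9] assert that this combination is optimal; we do not use their result. Wu and Verdú [10] recast the first-stage cost as a transport cost, and Lu and Li [11] recently used that view to determine when linear control is optimal in the scalar counterexample.

Our lower bound also uses transport. Each pattern of failures limits the entropy power of the state after smoothing by Gaussian noise. The dimensional evolution variational inequality of Erbar, Kuwada and Sturm [12] turns all these limits into a single bound on the input power. Related inequalities between transport and estimation errors appear in [13].

Section III draws some intuition from the semi-deterministic model of [2]. In Section IV, we show that a layered strategy meets the lower bound at infinite length for every finite list of scenarios. In Section V, we use this solution to decide when redundancy pays and to price ignorance of the external rate. We also treat a Gaussian external channel that may fail. Section VI lists what remains open.

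## II. Notation and problem statement

The initial state is $X_0\sim\mathcal N(0,\sigma_0^2\mathbb I_m)$ with $\sigma_0>0$. The noise $Z\sim\mathcal N(0,\mathbb I_m)$ is independent of it. The first controller observes $X_0$, applies an input $U_1$, and emits a binary string. We write
$$X_1=X_0+U_1,\qquad Y_t=X_1+\sqrt t\,Z .$$

A *scenario* is a pair $(N_j,R_j)\in(0,\infty]\times[0,\infty)$, and a finite list of scenarios is given. In scenario $j$, the second controller sees $Y_{N_j}$ and the first $\lfloor mR_j\rfloor$ bits $W_j$ of the string. It then applies an input $U_{2,j}$. The value $N_j=\infty$ means that the sensor has failed and no observation is made. The second controller knows $j$, but the first does not.

The input power, state power and errors of a strategy are
$$P=\tfrac1m\mathbb E\|U_1\|^2,\qquad v=\tfrac1m\mathbb E\|X_1\|^2,\qquad M_j=\tfrac1m\mathbb E\|X_1-U_{2,j}\|^2 .$$
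For targets $\mathbf M=(M_j)$, let $P^*(\mathbf M)$ be the least $P$ such that, for every $\epsilon>0$, some strategy of some length has power at most $P+\epsilon$ and errors at most $M_j+\epsilon$. If scenario $j$ has probability $\pi_j$, the total cost is $k^2P+\sum_j\pi_jM_j$, where $k>0$. Its infimum over all lengths and strategies is $\overline{\mathcal J}_{opt}$.

The rates $R_j$ are in bits. All other information quantities are in nats.

## III. Failures in the semi-deterministic model

This section is heuristic, and no proof depends on it.

### A. Strategies for bits

In the model of [2], the state is a string of bits and the sensor reveals those above the noise level. The input clears the lowest bits. The external channel carries the remaining hidden bits, most significant first.

If the sensor may fail, the message must also repeat some leading bits, and each repeated bit displaces a hidden one. An unknown external rate, on the other hand, appears to cost nothing: the same input and the same ordering of bits are optimal wherever the message is cut. Theorem 3 will show that this second prediction fails over the reals.

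### B. What takes the place of bits over the reals?

We write the state as a sum of nearly orthogonal codewords, or layers. Suppose a layer reduces the remaining variance from $a$ to $a'$. A sensor with noise variance $N$ supplies $\frac12\ln\frac{a+N}{a'+N}$ nats per dimension about it. If the layer's rate is $\frac12\ln\frac{a+\tau}{a'+\tau}$, the sensor alone suffices when $N\le\tau$. Otherwise the external channel must supply the difference.

Raising the threshold $\tau$ makes the layer sparser, which saves external bits but takes input power. The design problem is to choose a threshold for each layer.

## IV. The asymptotic problem

Fix $v\ge0$ and targets $M_j\ge0$. If $M_j<N_j$, define $s_j$ by $M_j=s_jN_j/(s_j+N_j)$, read as $s_j=M_j$ when $N_j=\infty$. Otherwise set $s_j=\infty$. Thus $s_j$ is the variance of a Gaussian that the sensor alone would estimate with error $M_j$. For $t>0$, let
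$$S_j(t)=\min\big(\{v\}\cup\{s_i:\ R_i\le R_j,\ N_i>t\}\big),$$
$$G_j(t)=(v+t)\exp\left(-\int_t^\infty\Big(\frac1{S_j(u)+u}-\frac1{v+u}\Big)du\right),$$
$$F(t)=\min\Big\{v+t,\ \min_j4^{R_j}G_j(t)\Big\}.$$
Finally, let
$$\Phi(v,\mathbf M)=(\sigma_0-\sqrt v)^2+\sigma_0\int_0^\infty\left(\frac1{\sqrt{F(t)}}-\frac1{\sqrt{v+t}}\right)dt. \tag{1}$$

The function $F$ is piecewise linear, so the integral is elementary. The integrand is nonnegative and is continuous in $(v,\mathbf M)$ for each $t$. By Fatou's lemma, $\Phi$ is lower semicontinuous.

**Theorem 1.** For every finite list of scenarios, the following hold.

(a) At every length $m$, a strategy with state power $v$ and errors at most $M_j$ has $P\ge\Phi(v,\mathbf M)$.

(b) For every $v$, $\mathbf M$ and $\epsilon>0$, and all large $m$, some strategy has power at most $\Phi(v,\mathbf M)+\epsilon$ and errors at most $M_j+\epsilon$. If $(\infty,0)$ is not in the list, its state power can be taken within $\epsilon$ of $v$.

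Consequently,
$$P^*(\mathbf M)=\min_{v\ge0}\Phi(v,\mathbf M).$$

*Proof.* The last assertion follows from (a), (b) and lower semicontinuity, since the first term of (1) keeps $v$ bounded.

### Lower bound

We need two lemmas. The first is a form of the single-crossing property of the MMSE [14].

**Lemma 1.** Let $(X_1,W)$ be independent of $Z$. Let $e(t)$ be the MMSE per dimension of $X_1$ given $(Y_t,W)$, and let $e(\infty)$ be the MMSE given $W$ alone. If $e(N)\le sN/(s+N)$ for some $N\in(0,\infty]$, then $e(t)\le st/(s+t)$ for all $t<N$.

*Proof.* Define $t'$ by $1/t=1/N+1/t'$. Two observations with independent noises of variances $N$ and $t'$ have a sufficient statistic distributed as $Y_t$. Estimate $X_1$ from $W$ and the first observation, and then correct the estimate linearly using the second. The error is $(1/e(N)+1/t')^{-1}\le(1/s+1/t)^{-1}$. ∎

The second is an integrated Euclidean case of [12, Theorem 2].

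**Lemma 2.** Let $\mathcal E(t)=\frac1{2\pi e}\exp(\frac2mh(Y_t))$. Then
$$P\ge(\sigma_0-\sqrt v)^2+\sigma_0\int_0^\infty\left(\frac1{\sqrt{\mathcal E(t)}}-\frac1{\sqrt{v+t}}\right)dt .$$

*Proof.* A direct proof is given in Appendix A. ∎

It remains to show that $\mathcal E\le F$. The Gaussian maximum-entropy bound gives $\mathcal E(t)\le v+t$.

Fix $j$ and take $W=W_j$ in Lemma 1. If $R_i\le R_j$, then $W_i$ is a prefix of $W_j$, so $e(N_i)\le M_i$. Also $e(\infty)\le v$. Hence $e(t)\le S_j(t)t/(S_j(t)+t)$. The I-MMSE identity [15], applied conditionally on $W_j$, gives
$$\frac2m\frac d{dt}h(Y_t|W_j)=\frac1t-\frac{e(t)}{t^2}\ge\frac1{S_j(t)+t}.$$
We also have
$$h(Y_t)-h(Y_t|W_j)=I(Y_t;W_j)\le mR_j\ln2 . \tag{2}$$
Integrating from $t$ to $T$ and using $h(Y_T|W_j)\le\frac m2\ln(2\pi e(v+T))$, we obtain
$$\mathcal E(t)\le4^{R_j}(v+T)\exp\left(-\int_t^T\frac{du}{S_j(u)+u}\right).$$
The right side tends to $4^{R_j}G_j(t)$ as $T\to\infty$. This proves (a).

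### Upper bound

The function $G_j$ is determined by $(\ln G_j)'=1/(S_j(t)+t)$ and $G_j(t)/t\to1$.

Suppose first that the scenario $(\infty,0)$ is in the list with a target $v'<v$. Replacing $v$ by $v'$ leaves every $S_j$, every $G_j$ and $F$ unchanged, and it lowers (1) by $v-v'$. We may therefore assume that any such target is at least $v$. We may also assume $v>0$, since zero-forcing handles $v=0$.

**Choice of layers.** On an interval where $S_j=s$, the function $G_j$ is a positive multiple of $s+t$. Its slope $G_j/(S_j+t)$ falls at each jump of $S_j$. Thus $F$ is concave and piecewise linear, with finitely many pieces, all of positive slope. By the preceding reduction, $F(t)=v+t$ for large $t$.

It follows that
$$S(t):=F(t)/F'(t)-t$$
is a nondecreasing step function with values in $[0,v]$, and equals $v$ for large $t$. Here $F'$ is the right derivative.

Let $v=a_0>a_1>\dots>a_K\ge0$ list the values of $S$ together with the numbers $\min(v,s_j)$. Define thresholds
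$$\tau_\ell=\inf\{t>0:S(t)\ge a_{\ell-1}\}\quad(1\le\ell\le K),\qquad\tau_{K+1}=0 .$$
Then $S=a_\ell$ on $(\tau_{\ell+1},\tau_\ell)$, an interval that may be empty. If some $s_j=0$, then $F(0+)=0$, so $S=0$ near the origin. Hence $a_\ell+\tau_\ell>0$ in all cases. Put
$$\kappa_\ell(t)=\tfrac12\ln\frac{a_{\ell-1}+t}{a_\ell+t},\qquad\rho_\ell=\kappa_\ell(\tau_\ell),\qquad c_\ell=e^{2(\rho_1+\dots+\rho_\ell)},$$
with $\kappa_\ell(\infty)=0$ and $c_0=1$. Continuity of $F$ and induction on $\ell$ give
$$F(t)=c_\ell(a_\ell+t)\quad\text{on }[\tau_{\ell+1},\tau_\ell]. \tag{3}$$

**Allocation of the external bits.** Layer $\ell$ will have rate just below $\rho_\ell$. Scenario $i$ will decode the layers with $a_\ell\ge s_i$. The number of nats per dimension about layer $\ell$ that $W_j$ must contain is therefore
$$b_{\ell j}=\max\big\{(\rho_\ell-\kappa_\ell(N_i))^+:\ R_i\le R_j,\ s_i\le a_\ell\big\},$$
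where an empty maximum is zero. These demands fit into every prefix at once.

**Lemma 3.** For every $j$, $\ \sum_\ell b_{\ell j}\le R_j\ln2$.

*Proof.* The number $b_{\ell j}$ is the integral of
$$-\kappa_\ell'(t)=\frac12\left(\frac1{a_\ell+t}-\frac1{a_{\ell-1}+t}\right)$$
over those $t$ that exceed $\tau_\ell$ and lie below some $N_i$ appearing in the maximum. Apart from endpoints, these two conditions say that $a_{\ell-1}\le S(t)$ and $S_j(t)\le a_\ell$. Both $S(t)$ and $S_j(t)$ are among the levels $a_0,\dots,a_K$. The sum over $\ell$ therefore telescopes:
$$2\sum_\ell b_{\ell j}=\int_0^\infty\left(\frac1{S_j(t)+t}-\frac1{S(t)+t}\right)^+dt=\int_0^\infty\big((\ln G_j)'-(\ln F)'\big)^+dt .$$

Let $F_j=\min\{v+t,\ \min_{i:R_i\le R_j}4^{R_i}G_i\}$. Since $S_j\le v$, and $S_j\le S_i$ whenever $R_i\le R_j$, we have $(\ln F_j)'\le(\ln G_j)'$.

Near all but finitely many $t$, the function $F$ coincides either with $F_j$ or with some $4^{R_i}G_i$ having $R_i>R_j$. In the second case $S_i\le S_j$, and the integrand vanishes. Hence
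$$2\sum_\ell b_{\ell j}\le\int_0^\infty\Big(\ln\frac{G_j}{F_j}\Big)'dt=\lim_{t\downarrow0}\ln\frac{F_j(t)}{G_j(t)}\le2R_j\ln2 .$$
Here we used $G_j/F_j\to1$ at infinity and $F_j\le4^{R_j}G_j$. ∎

**The strategy.** Fix a small $\eta>0$. Codebook $\ell$ consists of $\lceil e^{m(\rho_\ell-\eta)}\rceil$ independent uniform unit vectors. Each codeword has a label made of independent fair bits.

Start from $V_0=X_0/\|X_0\|$. Let $Q_\ell$ be the word of codebook $\ell$ having the largest inner product with $V_{\ell-1}$. Let $V_\ell$ be the unit vector along $V_{\ell-1}-\langle V_{\ell-1},Q_\ell\rangle Q_\ell$. The first controller moves the state to
$$X_1=\sqrt m\left(\sum_{\ell=1}^K\sqrt{a_{\ell-1}-a_\ell}\;Q_\ell+\sqrt{a_K}\;V_K\right).$$

It orders its string so that, for all $j$ and $\ell$, the prefix $W_j$ contains the first $\lfloor mb_{\ell j}/\ln2\rfloor$ bits of the label of $Q_\ell$. This is possible by Lemma 3, because $b_{\ell j}$ is a nondecreasing function of $R_j$.

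In scenario $j$, the second controller decodes in order the layers with $a_\ell\ge s_j$, and estimates the remainder linearly. Appendix B shows that, as $m\to\infty$ and then $\eta\to0$, the limiting errors are at most $M_j$ and the state power tends to $v$. It also shows that $\frac1m\mathbb E\langle X_0,X_1\rangle\to\sigma_0\Gamma$, where
$$\Gamma=\sum_{\ell=1}^K\sqrt{\big(c_{\ell-1}^{-1}-c_\ell^{-1}\big)(a_{\ell-1}-a_\ell)}+\sqrt{a_K/c_K}. \tag{4}$$

**The power.** We have $F(\tau_\ell)=c_{\ell-1}(a_{\ell-1}+\tau_\ell)=c_\ell(a_\ell+\tau_\ell)$. The $\ell$-th summand of (4) is thus
$$\frac{a_{\ell-1}-a_\ell}{\sqrt{F(\tau_\ell)}}=\sqrt{\frac{a_{\ell-1}+\tau_\ell}{c_{\ell-1}}}-\sqrt{\frac{a_\ell+\tau_\ell}{c_\ell}} .$$
Regrouping the terms and using (3),
$$\Gamma=\sqrt{v+\tau_1}-\sum_{\ell=1}^K\frac{\sqrt{a_\ell+\tau_\ell}-\sqrt{a_\ell+\tau_{\ell+1}}}{\sqrt{c_\ell}}=\sqrt{v+\tau_1}-\frac12\int_0^{\tau_1}\frac{dt}{\sqrt{F(t)}} .$$
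Since $F(t)=v+t$ for $t\ge\tau_1$, the limiting power $\sigma_0^2+v-2\sigma_0\Gamma$ equals $\Phi(v,\mathbf M)$. This proves (b). ∎

Zero power suffices exactly when, with $v=\sigma_0^2$,
$$2R_j\ln2\ge\int_0^\infty\left(\frac1{S_j(t)+t}-\frac1{\sigma_0^2+t}\right)dt\quad\text{for all }j .$$
This face of the tradeoff corresponds to the source-coding problem of [6].

## V. Failing channels and unknown rates

Throughout this section, $\lambda_M(t)=t+(1-t)M$.

### A. When does redundancy pay?

Fix $R>0$ and consider three scenarios, with $p,q\ge0$ and $p+q<1$.

| What works | Scenario | Probability | Error |
|---|---|---|---|
| Both channels | $(1,R)$ | $1-p-q$ | $M$ |
| Only the implicit channel | $(1,0)$ | $p$ | $M_{im}$ |
| Only the explicit channel | $(\infty,R)$ | $q$ | $M_{ex}$ |

We may assume that the second controller uses conditional means. By Lemma 1, the nonnegative vector $(v,M,M_{im},M_{ex})$ then lies in the convex set
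$$\mathcal D:\qquad M_{ex}\le v,\qquad M_{im}\le\frac v{1+v},\qquad M\le\min\Big(M_{im},\frac{M_{ex}}{1+M_{ex}}\Big).$$
On $\mathcal D$, the function $F$ is the minimum of four lines:
$$F(t)=\min\big\{v+t,\ \ (1+v)\lambda_{M_{im}}(t),\ \ 4^R(M_{ex}+t),\ \ 4^R(1+M_{ex})\lambda_M(t)\big\}. \tag{5}$$
By Theorem 1, $\overline{\mathcal J}_{opt}$ is the minimum over $\mathcal D$ of
$$J=k^2\Phi+(1-p-q)M+pM_{im}+qM_{ex}.$$

We measure redundancy by what each channel achieves alone:
$$\Delta_{im}=\frac v{1+v}-M_{im},\qquad\Delta_{ex}=v-M_{ex}.$$
Call a point of $\mathcal D$ *redundancy-free* if both vanish. At such a point, the sensor alone supports nothing better than a linear estimate, and the message alone does not reduce the error at all.

Let $\Phi_0(v,M)$ and $J_0(v,M)$ be the values of $\Phi$ and $J$ at a redundancy-free point. There the last line of (5) is the smallest exactly on $(0,t_*)$, where
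$$t_*=\frac{\big(v-4^R(1+v)M\big)^+}{4^R(1+v)(1-M)-1}\in[0,1).$$
If $t_*=0$, then $\Phi_0=(\sigma_0-\sqrt v)^2$. Otherwise (4) gives
$$\Phi_0=\sigma_0^2+v-2\sigma_0\Big(\sqrt{(1-d)(v-s)}+\sqrt{ds}\Big),\qquad s=\frac M{1-M},\quad d=4^{-R}\,\frac{1+s}{1+v}.$$
For reliable channels, which is the asymptotic problem of [2], the optimal cost is $\min(k^2\Phi_0+M)$.

For $v>0$, define the continuous functions
$$\alpha(v,M)=\frac{\sigma_0(1+v)}2\int_{t_*}^1\frac{(1-t)\,dt}{(v+t)^{3/2}},\qquad\beta(v,M)=\frac{\sigma_02^{-R}}{2(1+v)^{3/2}}\int_0^{t_*}\frac{dt}{\sqrt{\lambda_M(t)}} .$$
These are the marginal prices of the two kinds of redundancy.

**Theorem 2.** Fix $k,\sigma_0,R>0$.

(a) At every point of $\mathcal D$ with $v>0$,
$$\Phi\ge\Phi_0(v,M)+\alpha(v,M)\Delta_{im}+\beta(v,M)\Delta_{ex}.$$

(b) Let $(v,M)$ minimize $J_0$ for the given $p,q$. Then $v$, $\alpha(v,M)$ and $\beta(v,M)$ are positive. This redundancy-free point minimizes $J$ if and only if
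$$p\le k^2\alpha(v,M)\qquad\text{and}\qquad q\le k^2\beta(v,M).$$

(c) There is an $\epsilon=\epsilon(k,\sigma_0,R)>0$ such that every minimizer of $J$ is redundancy-free whenever $p,q\le\epsilon$.

*Proof.* (a) On $(0,t_*)$, bound $F$ by the fourth line of (5), which equals
$$4^R(1+v)\lambda_M(t)\Big(1-\frac{\Delta_{ex}}{1+v}\Big).$$
On $(t_*,1)$, use the second line, which equals $v+t-(1+v)(1-t)\Delta_{im}$. For $t\ge1$, use the first. Now apply $(x-y)^{-1/2}\ge x^{-1/2}+\frac12yx^{-3/2}$ in (1). This proves (a), and hence
$$J\ge J_0(v,M)+(k^2\alpha-p)\Delta_{im}+(k^2\beta-q)\Delta_{ex}. \tag{6}$$

(b) *Positivity.* At $v=0$, the cost is $k^2\sigma_0^2$. For small $v>0$ and $M=v/(1+v)$, it is at most $k^2(\sigma_0-\sqrt v)^2+v$, which is smaller. So the minimizer has $v>0$.

Let $M_0=4^{-R}v/(1+v)$. The function $\Phi_0(v,\cdot)$ is constant for $M\ge M_0$. At $M=M_0-\delta$, both $t_*$ and the integrand of (1) are $O(\delta)$. Thus $\Phi_0$ rises by $O(\delta^2)$, while the error term falls by $(1-p-q)\delta$. The minimizer therefore has $M<M_0$. So $0<t_*<1$, and $\alpha,\beta>0$.

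*Necessity.* Because $M<v/(1+v)$, we can raise either $\Delta_{im}$ or $\Delta_{ex}$ slightly, with $v$ and $M$ fixed, and stay in $\mathcal D$. Such a change leaves $F(t)=v+t$ for $t\ge1$. On $(0,1)$, the difference quotients of $F^{-1/2}$ are $O(t^{-1/2})$. By dominated convergence, the two one-sided derivatives of $J$ are $k^2\alpha-p$ and $k^2\beta-q$. Both must be nonnegative at a minimum.

*Sufficiency.* We first check that $\Phi$ is convex. Concatenate two strategies from Theorem 1(b), interleaving their strings so that each prefix contains the required prefixes of both. Input power, state power and errors are then averaged. Theorem 1(a) and lower semicontinuity give convexity.

Let $x$ be the point in question, let $x'\in\mathcal D$, and put $x_\theta=x+\theta(x'-x)$. At $x_\theta$, both redundancies are $O(\theta)$. By (6), the two assumed inequalities and continuity of $\alpha,\beta$, we have $J(x_\theta)\ge J(x)-o(\theta)$. Convexity gives $J(x_\theta)\le J(x)+\theta(J(x')-J(x))$. Letting $\theta\downarrow0$ yields $J(x')\ge J(x)$.

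(c) Suppose that $(p_n,q_n)\to0$ and that there are corresponding minimizers with some redundancy. Their costs are at most $k^2\sigma_0^2$, so $v_n\le4\sigma_0^2$. Pass to a subsequence along which $(v_n,M_n)$ converges. Since $\Phi\ge\Phi_0$ and $\Phi_0$ is lower semicontinuous, the limit minimizes $J_0$ for $p=q=0$.

By (b), $\alpha$ and $\beta$ are positive at the limit. Both coefficients in (6) are therefore positive for large $n$. The $n$-th minimizer then costs strictly more than $J_0(v_n,M_n)$, a contradiction. ∎

Under the hypothesis of (c), lower semicontinuity shows that $\Delta_{im},\Delta_{ex}\to0$ along every sequence of strategies whose costs tend to $\overline{\mathcal J}_{opt}$. The removal of redundancy advocated in [2] is thus necessary for optimality, and it remains so when the channels occasionally fail.

### B. What does it cost not to know the rate?

Now let the sensor be reliable, so that all $N_j=1$, and let $M_j\in[0,1]$. Then $F(t)=v+t$ for $t\ge1$, and
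$$F(t)=\min\Big\{v+t,\ \min_j4^{R_j}(1+v)\lambda_{M_j}(t)\Big\}\qquad(t<1). \tag{7}$$

In the lower bound, the $j$-th line of (7) follows from scenario $j$ alone. The bound would therefore hold even if every scenario received its own separately designed message. Any price for not knowing the rate comes entirely from having to choose a single control input.

**Theorem 3.** Suppose that all $N_j=1$.

(a) For targets $M_j\in[0,1]$,
$$\lim_{\sigma_0\to\infty}P^*(\mathbf M)=\Psi(\mathbf M):=\int_0^1\left(\max_j\frac{2^{-R_j}}{\sqrt{\lambda_{M_j}(t)}}-1\right)^+dt .$$

(b) Fix $P\in(0,1)$. Let $D(R)$ be the least error $M$ with $\Psi(M)\le P$ when the rate is known to be $R$. Assign the target $D(R_j)$ to each rate $R_j$. The supremum of $\Psi$ over all finite lists of rates is
$$P_{univ}=\frac P2\ln\frac{1+\sqrt{1-P^2}}P+\frac{1+P^2-\sqrt{1-P^2}}{2P}.$$
In particular, $P_{univ}/P=\frac12\ln\frac2P+\frac34+o(1)$ as $P\to0$.

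*Proof.* (a) Since $\lambda_M(t)\ge t$, the choice $v=\sigma_0^2$ shows that $P^*\le2$. A minimizing $v$ thus satisfies $|\sqrt v-\sigma_0|\le\sqrt2$. For any such choice of $v$, (7) and dominated convergence show that the second term of (1) tends to $\Psi$. The first term is nonnegative, and it vanishes at $v=\sigma_0^2$. This proves (a).

(b) Put $w=2^{-R}$ and $x=\sqrt M$. For a single rate, integration gives
$$\Psi=\frac{(w-x)^2}{1-x^2}\qquad(x<w),$$
which decreases in $x$ from $w^2$ to $0$.

If $w\le\sqrt P$, then $D(R)=0$. The curves $w/\sqrt t$ of these rates lie below the curve for $w=\sqrt P$, so we need only consider $w\in[\sqrt P,1]$. For these rates, $x=\sqrt{D(R)}$ satisfies
$$w=x+\sqrt{P(1-x^2)},$$
and it ranges over $[0,x_0]$, where $x_0=\frac{1-P}{1+P}$.

Substitute $y=x/\sqrt{1-x^2}$, which ranges over $[0,\frac{1-P}{2\sqrt P}]$. Then
$$\frac w{\sqrt{\lambda_{x^2}(t)}}=\frac{y+\sqrt P}{\sqrt{y^2+t}} .$$
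This expression increases in $y$ up to $y=t/\sqrt P$ and decreases afterwards. With $t_0=(1-P)/2$, its maximum is therefore $\sqrt{1+P/t}$ for $t\le t_0$, and $\lambda_{x_0^2}(t)^{-1/2}$ for $t_0\le t\le1$. Both are at least 1.

Monotone convergence along a dense sequence of rates now gives
$$P_{univ}=\int_0^{t_0}\sqrt{1+P/t}\;dt+\int_{t_0}^1\frac{dt}{\sqrt{\lambda_{x_0^2}(t)}}-1 .$$
With $r=\sqrt{1-P^2}$, the first integral is $\frac r2+\frac P2\ln\frac{1+r}P$. Since $\lambda_{x_0^2}(t_0)=x_0$, the second is $\frac{(1+P)(1+P-r)}{2P}$. Substituting these values proves (b). ∎

For example, $P_{univ}\approx3.4P$ at $P=0.01$. The factor is unbounded as $P\to0$, whereas the semi-deterministic model predicts a factor of 1.

The formula for $\Psi$ also shows that failures need not be very rare to be ignored. Take the two rates $0$ and $R>0$, with probabilities $p$ and $1-p$. The curve for rate $R$ is at most 1 when $t\ge4^{-R}$. Hence
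$$\Psi(M_{im},M)-\Psi(1,M)\ge\int_{4^{-R}}^1\big(\lambda_{M_{im}}(t)^{-1/2}-1\big)dt\ge\tfrac14(1-4^{-R})^2(1-M_{im}).$$
In the large-variance limit, the unprotected value $M_{im}=1$ is therefore optimal whenever $p\le\frac14k^2(1-4^{-R})^2$. For $k=R=1$, this covers all loss probabilities up to $9/64$.

### C. Gaussian external channel

**Corollary.** In Section V-A, replace the bit pipe by $m$ uses of an additive Gaussian channel with unit noise variance and average power $P_{ex}>0$. Suppose that it delivers either all of its outputs or none. Then $P^*$ and $\overline{\mathcal J}_{opt}$ are those of a bit pipe of rate $R=\frac12\log_2(1+P_{ex})$.

*Proof.* Let $W$ be the channel output. The lower bound used the discreteness of the message only in (2), and (2) still holds by data processing.

For the upper bound, send the message with a channel code of rate $R'<R$ whose maximal error probability tends to zero. Decoding errors contribute a vanishing cost, by the uniform integrability noted in Appendix B. Finally, let $R'\uparrow R$ in (5) and (1), using dominated convergence. ∎

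## VI. Discussions and conclusions

At infinite length, one concave function $F$ describes how the work is divided between the plant and the external channel. Its pieces determine the layers of the state. Its corners are the noise levels up to which the plant conveys those layers unaided. The external channel supplies the rest, and the power needed is the integral (1).

The lower bound applies to the scalar problem as well, but our upper bound needs long vectors, and we make no claim of tightness at finite length. Two other forms of unreliability also remain open. One is a Gaussian external channel of unknown SNR. The other is a set of external links that fail independently, so that the delivered messages are not nested. The latter contains the multiple-description problem.

## Appendix A: Proof of Lemma 2

Let $C(t)$ be the maximum of $\frac1m\mathbb E\langle X,Y\rangle$ over couplings of the laws of $X_0$ and $Y_t$. By Cauchy–Schwarz, $|C(t)-C(t')|\le\sigma_0|\sqrt t-\sqrt{t'}|$. Thus $C$ is continuous at 0 and locally Lipschitz on $(0,\infty)$.

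Fix $t>0$. Let $f_t$ and $g$ be the densities of $Y_t$ and $X_0$. Both are positive and have finite entropy. We use the following facts, due to Brenier, McCann and Alexandrov [16, Chs. 2 and 4].

- There is a convex $\varphi$ such that $\nabla\varphi(Y_t)$ has density $g$, and this coupling attains $C(t)$.
- At almost every $y$, the function $\varphi$ has a second-order expansion with Hessian $H(y)\succeq0$.
- Almost everywhere, $f_t(y)=g(\nabla\varphi(y))\det H(y)$.

Since $f_t>0$, the function $\varphi$ is finite everywhere. It lies between an affine function and $\varphi(0)+\langle y,\nabla\varphi(y)\rangle$. Hence $\varphi(Y_t)$ and $\varphi^*(X_0)$ are integrable, where $\varphi^*$ is the convex conjugate. By Jensen's inequality, so is $\varphi(Y_{t-\delta})$ for $0<\delta<t$.

Young's inequality gives $mC(t-\delta)\le\mathbb E\varphi(Y_{t-\delta})+\mathbb E\varphi^*(X_0)$, with equality at $\delta=0$. Therefore
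$$m\,\frac{C(t)-C(t-\delta)}\delta\ge\int f_{t-\delta}(y)\,\mathbb E\left[\frac{\varphi(y+\sqrt\delta Z)+\varphi(y-\sqrt\delta Z)-2\varphi(y)}{2\delta}\right]dy .$$
The bracketed quantity is nonnegative by convexity. Apply Fatou's lemma, then the arithmetic–geometric mean inequality and Jensen's inequality. At every $t$ where $C$ is differentiable, we obtain
$$C'(t)\ge\frac{\mathbb E\operatorname{tr}H(Y_t)}{2m}\ge\frac12\exp\Big(\frac{\mathbb E\ln\det H(Y_t)}m\Big)=\frac12e^{(h(X_0)-h(Y_t))/m}=\frac{\sigma_0}{2\sqrt{\mathcal E(t)}} .$$

Since $C(T)\le\sigma_0\sqrt{v+T}$, integration yields
$$C(0)\le\sigma_0\sqrt v-\frac{\sigma_0}2\int_0^T\left(\frac1{\sqrt{\mathcal E(t)}}-\frac1{\sqrt{v+t}}\right)dt .$$
The integrand is nonnegative. Let $T\to\infty$ and use $P\ge\sigma_0^2+v-2C(0)$. ∎

## Appendix B: Analysis of the layered strategy

Limits below are in probability as $m\to\infty$, with the codebooks and labels random. We use the standard estimate for spherical caps [17]. For a uniform unit vector $U$, a fixed unit vector $u$ and $0<a<1$,
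$$\Pr(\langle U,u\rangle\ge a)=(1-a^2)^{m/2}e^{o(m)}. \tag{8}$$

**Geometry.** Let $A_\ell=\langle Q_\ell,V_{\ell-1}\rangle$. By (8),
$$A_\ell\to\sqrt{1-e^{-2(\rho_\ell-\eta)}}\in(0,1).$$
Given the earlier layers, the component of $Q_\ell$ orthogonal to $V_{\ell-1}$ has a uniform direction in $V_{\ell-1}^\perp$. Also,
$$V_{\ell-1}=A_\ell Q_\ell+\sqrt{1-A_\ell^2}\,V_\ell,\qquad V_\ell\perp Q_\ell .$$
By induction, the Gram matrix of $Q_1,\dots,Q_K,V_K$ tends to the identity. Being independent of them, $Z/\sqrt m$ is asymptotically a unit vector orthogonal to them all.

Thus $\|X_1\|^2/m\to v$. Iterating the last display shows that $\langle X_0,X_1\rangle/m$ tends to $\sigma_0$ times (4), with $c_\ell$ replaced by $c_\ell e^{-2\ell\eta}$.

**Decoding.** Fix a scenario $j$ and a layer with $a_\ell\ge s_j$. The decoder subtracts the layers already decoded from $Y_{N_j}/\sqrt m$. Among the codewords that match the received label bits, it picks the one with the largest inner product with the remainder. If $N_j=\infty$, it picks any matching codeword.

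It suffices to bound the error probability when the true earlier layers are subtracted. For finite $N_j$, the cosine between the remainder and $Q_\ell$ tends to
$$\gamma=\sqrt{\frac{a_{\ell-1}-a_\ell}{a_{\ell-1}+N_j}},\qquad\text{where}\quad-\tfrac12\ln(1-\gamma^2)=\kappa_\ell(N_j).$$

As noted in [8], the competing codewords are not independent of the observation. To handle this, condition on $X_0$, on $Z$, and on all selected codewords with their indices and labels. Later layers depend on codebook $\ell$ only through $Q_\ell$. Each competitor is therefore uniform on $\{u:\langle u,V_{\ell-1}\rangle<A_\ell\}$. On the event $A_\ell\ge0$, whose probability tends to 1, its density is at most twice the uniform density. Its label matches independently, with probability at most $2e^{-mb_{\ell j}}$.

Choose $\gamma'\in(0,\gamma)$ with $-\frac12\ln(1-\gamma'^2)\ge\kappa_\ell(N_j)-\eta/2$. By (8), the expected number of matching competitors with cosine at least $\gamma'$ is at most
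$$\exp\big(m(\rho_\ell-b_{\ell j}-\kappa_\ell(N_j)-\eta/2)+o(m)\big).$$
This tends to zero by the definition of $b_{\ell j}$. If $N_j=\infty$, then $b_{\ell j}\ge\rho_\ell$, and the labels alone give the same conclusion.

**Estimation.** After decoding, the remaining part of the state has limiting power $a=\min(v,s_j)$. The second controller adds to the decoded layers $a/(a+N_j)$ times the remaining observation, or nothing if $N_j=\infty$. Its squared error per dimension tends to $aN_j/(a+N_j)\le M_j$.

**Expectations.** Whatever is decoded, each of the costs is bounded by a constant times $1+\|X_0\|^2/m+\|Z\|^2/m$. These bounds are uniformly integrable, so all the costs converge in $L^1$ to the constants found above. Their conditional expectations given the codebooks and labels then converge in $L^1$ too. There are finitely many costs. For all large $m$, one fixed choice of codebooks and labels therefore brings all of them within $\epsilon$ of their limits. ∎

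## References

[1] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[2] P. Grover and A. Sahai, "Implicit and explicit communication in decentralized control," arXiv:1010.4854, 2010.

[3] N. C. Martins, "Witsenhausen's counter example holds in the presence of side information," *Proc. IEEE CDC*, 2006.

[4] C. Heegard and T. Berger, "Rate distortion when side information may be absent," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[5] Y. Steinberg and N. Merhav, "On successive refinement for the Wyner–Ziv problem," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[6] C. Tian and S. N. Diggavi, "Side-information scalable source coding," arXiv:0707.4597, 2007.

[7] P. Grover and A. Sahai, "Witsenhausen's counterexample as assisted interference suppression," *Int. J. Systems, Control and Communications*, vol. 2, 2010.

[8] P. Grover, A. B. Wagner and A. Sahai, "Information embedding and the triple role of control," arXiv:1306.5018, 2013.

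[9] C. Choudhuri and U. Mitra, "On Witsenhausen's counterexample: The asymptotic vector case," *Proc. IEEE ITW*, 2012.

[10] Y. Wu and S. Verdú, "Witsenhausen's counterexample: A view from optimal transport theory," *Proc. IEEE CDC–ECC*, 2011.

[11] Y. Lu and T. Li, "Linear optimality in the Witsenhausen's counterexample," arXiv:2610.25853, 2026.

[12] M. Erbar, K. Kuwada and K.-T. Sturm, "On the equivalence of the entropic curvature-dimension condition and Bochner's inequality on metric measure spaces," arXiv:1303.4382, 2013.

[13] "Integrated minimum mean-square error and entropic optimal transport," arXiv:2612.49174.

[14] D. Guo, Y. Wu, S. Shamai and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[15] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

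[16] C. Villani, *Topics in Optimal Transportation*, American Mathematical Society, 2003.

[17] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, 1959.
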